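# Optimal Query Bounds for Learning Boolean Read-Once Formulas over Generalized Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula is read-once if no variable labels two of its leaves. Bshouty, Hancock, and Hellerstein showed that membership and equivalence queries identify such formulas in polynomial time over two general bases [BHH95]. They use $O(n^{k+2})$ queries for arbitrary gates of fan-in $k$, and $O(n^6)$ queries for arbitrary symmetric gates. We determine the query complexity of both problems. It is $\Theta(n^k)$ for every fixed $k\ge2$, and $\Theta(n^2)$ for symmetric gates. The upper bounds come from deterministic polynomial time algorithms that make $O(n)$ equivalence queries. The lower bounds are unconditional and hold for randomized learners. As in [BHH95], hypotheses must belong to the class being learned. In this model our results give a negative answer to the question of [BHH95] whether the fan-in $k$ basis can be learned in time polynomial in $n$ and $2^k$.

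## 1 Introduction

A read-once formula is a tree of gates whose leaves carry distinct variables. In Angluin's model [A88], a learner tries to recover such a formula by asking for its value on chosen inputs and by proposing hypotheses, each of which is accepted or refuted by a counterexample. Angluin, Hellerstein, and Karpinski solved this problem for AND, OR, and NOT gates [AHK93], and threshold gates were added in [BHHK94].

Bshouty, Hancock, and Hellerstein [BHH95] proved two much broader theorems. For arbitrary gates of constant fan-in $k$, their algorithm takes $O(n^{k+3})$ time, $O(n^{k+2})$ membership queries, and $n$ equivalence queries. For arbitrary symmetric gates, it takes $O(n^6)$ time, $O(n^6)$ membership queries, and $n^3$ equivalence queries. We know of no later improvement to these bounds for either basis.

We make both theorems optimal in the total number of queries. For fan-in $k$ we use $O(n^{k+1})$ time, $O(n^k)$ membership queries, and $n$ equivalence queries. For symmetric gates we use $O(n^4)$ time, $O(n^2)$ membership queries, and $O(n)$ equivalence queries. We also prove that every learner needs $\Omega(n^k)$ and $\Omega(n^2)$ queries, respectively. When $k$ grows with $n$, our upper and lower bounds differ by a factor $2^{O(k)}$. In particular, gates of logarithmic fan-in require superpolynomially many queries.

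The closest later work concerns checking tests, which are sets of examples that distinguish a given read-once function from all others. Voronenko built such tests from projections on $k$ variables [V07]. Chistikov proved that this method gives tests of size $O(n^k)$, which is optimal, for all functions that depend on all their variables [C12]. We use similar projections, but on $k-1$ variables. The bounds for checking tests do not settle the learning problem: a test is built from a known target, and one equivalence query can replace an entire test. Certificates that a function is not read-once are studied in [CFV14].

Like the algorithms of [BHHK94, BHH95], ours learn larger and larger projections of the target. The earlier algorithms start afresh when new variables appear. We show that $4n$ updates, each involving one variable, suffice for the whole run. With bounded fan-in, an update can be computed exactly. With symmetric gates it cannot, since a large gate may imitate OR or XOR on almost all inputs. There we keep a coarse version of the tree. We refine it when counterexamples arrive, and charge the work to pairs of wires.

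Section 2 contains definitions, and Section 3 develops the tools common to both algorithms. Sections 4 and 5 treat bounded fan-in and symmetric gates. Section 6 proves the lower bounds.

## 2 Definitions and Preliminary Material

### 2.1 Formulas and projections

Let $B_k$ be the set of boolean functions of at most $k$ inputs, and SYM the set of symmetric boolean functions. We write $\mathrm{ROF}(B)$ for the read-once formulas over $B$ on $n$ variables.

A *wire* is the output of a leaf or gate, and its *cluster* is the set of variables below it. We eliminate constants and regard negations as lying on wires. Thus every gate has at least two inputs and depends on all of them. We write lca for lowest common ancestor.

At a given assignment, a variable *toggles* a wire if flipping the variable changes the wire. A variable or wire is *sensitive* if flipping it changes the output. An assignment at which $x$ is sensitive is *justifying* for $x$.

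A *projection* fixes some variables to constants. If the formula has tree $T$ and a projection depends on exactly the variables $W$, the projection is computed on the tree $T[W]$. This is the subtree spanned by $W$, with unary nodes suppressed, and its gates are projections of the original gates.

A *face* at an assignment $a$ is a projection that leaves two variables free and fixes the others as in $a$. A *cube* leaves three free. A face that depends on both variables is either *affine* (XOR up to negations) or *unate* (OR up to negations). A unate face has exactly one point where both variables are sensitive, called its *corner*.

### 2.2 Prime functions and the normal form

Let $g$ depend on all its variables. A set $M$ of them is a *module* if $g=H(h(x_M),x_{\overline M})$ for some boolean functions $H,h$. We call $g$ *prime* if it has at least three variables and no module of size at least two other than the whole set.

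A formula is in *normal form* if every gate is prime, OR, or XOR, and no two adjacent ORs or XORs can be merged. Any read-once formula is brought to normal form by decomposing its gates and then merging. We use the classical decomposition theorem.

**Lemma 1 ([As59, K58]; see also [B02])** *The normal form of a nonconstant function has a unique tree, and its gates are unique up to negating inputs and outputs. Every module is a cluster, or a union of clusters of inputs of a single OR or XOR gate.*

If a projection on $W$ is prime, then $T[W]$ has only one gate. Hence the variables of $W$ lie below distinct inputs of one gate of $T$ [BHH95, Lemma 1].

### 2.3 Symmetric gates

From now on, "symmetric" means symmetric in suitable literals of the inputs. The *level* of a symmetric gate is its number of true literals, and $\alpha_\ell$ denotes its output at level $\ell$. A nonconstant symmetric function of at least three inputs is prime unless it is OR or XOR up to negations [BHH95, Lemma 3]. We often use the following observation.

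> **(S)** If the free variables of a projection toggle distinct inputs of one symmetric gate, the projection is symmetric. It is therefore constant or depends on all its free variables.

At the corner of a unate face, the two literals entering the lca gate are equal, because the two unequal settings give the same output.

### 2.4 Identification with queries

A *membership query* returns the value of the target $f$ at a chosen assignment. An *equivalence query* submits a formula from the class being learned. The answer is "yes" or an arbitrary assignment on which that formula and $f$ differ. Writing down a query takes $O(n)$ time for a fixed basis. Within the descriptions of subroutines, "query" means membership query.

Suppose an unknown function is among $L$ explicit candidates. We can identify it with fewer than $L$ queries, by repeatedly querying a point where two survivors differ. We call this *elimination*.

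## 3 General Techniques

### 3.1 Adding one variable at a time

Both algorithms keep a set $U$ of variables and an assignment $p$ to the other variables. The resulting projection $g$ of $f$ depends on all of $U$. Initially $U$ is empty.

For $z\notin U$, let $F$ be the projection that also leaves $z$ free. We name the values of $z$ so that $F|_{z=0}=g$. A *step on $z$* decides whether $F$ depends on $z$. If it does, $z$ joins $U$ and $F$ replaces $g$. Otherwise $p(z)$ is flipped, which leaves $g$ unchanged.

The next lemma refines the bit flipping procedure of [BHHK94, BHH95]. It holds for every boolean function $f$.

**Lemma 2** *Given an assignment $c$ with $f(c)\ne g(c)$, we can add $r$ variables to $U$, for some $r\ge1$, using at most $4r$ steps and $O(n)$ further queries.*

**Proof:** Let $D$ be the set of variables outside $U$ on which $c$ and $p$ differ. A *pass* visits each $x\in D$. It flips $x$ in $c$ if this preserves $f(c)$, and otherwise *keeps* $x$. Neither $f(c)$ nor $g(c)$ changes, so $D$ never becomes empty.

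Make passes until one keeps at least half of the variables it visits. The sizes decrease geometrically, so this takes $O(n)$ queries. Let $c^0$ and $D^0$ be the assignment and the set at the start of the last pass.

Perform a step on each variable of $D^0$. Now $p$ agrees with $c^0$ outside $U$. Next go through $D^0$ in the order of the last pass, performing a step on each variable still outside $U$.

We claim that when the turn of $x$ comes, $p$ agrees outside $U$ with the assignment that the pass held at that turn. If the pass flipped $x$, the step flips $x$ or adds it to $U$. If the pass kept $x$, that assignment is justifying for $x$, so the step adds $x$ to $U$. In both cases the claim persists.

Thus at most $2|D^0|$ steps add at least $|D^0|/2$ variables. □

### 3.2 Probing a new variable

Let $\circ$ be $\vee$ or $\oplus$. An assignment is a *$\circ$-anchor* of a function if every variable is sensitive there, and flipping any two variables changes the output (for $\vee$) or preserves it (for $\oplus$). The $\vee$-anchors are the s-assignments of [BHH95].

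In the *coordinates* of an anchor, we rename values so that every wire is $0$ at the anchor. We then identify an assignment with its set of variables equal to $1$.

Let $\varphi(y_1,\dots,y_m,z)$ be a read-once formula, and fix a $\circ$-anchor of $\varphi|_{z=0}$. In its coordinates, put
$$t_0=\varphi(\{z\}),\qquad t_i=\varphi(\{y_i,z\}),\qquad N=\{i:\ t_i\ne t_0\circ1\}.$$
Computing $N$ takes $m+1$ queries. If $\varphi$ ignores $z$, then $N$ is empty.

**Lemma 3** *Suppose $\varphi$ depends on $z$ and the parent $P$ of $z$ is symmetric, as every binary gate is. Let $M$ be the set of $i$ with $y_i$ below $P$.*

1. *$N\subseteq M$. If $N=\emptyset$, the anchor extended by $z=0$ is a $\circ$-anchor of $\varphi$.*
2. *Suppose $P$ is binary, with other input $t$. Then $N=\emptyset$ if $P$ computes $t\circ z$, and $N=M$ otherwise.*
3. *Suppose $P$ is not binary and $i\in N$. Then for some $j$ the cube on $y_i,y_j,z$ at the anchor is prime.*

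**Proof:** For $j\notin M$, flipping $z$ affects the output of $P$ either not at all or as one variable of $M$ does. So $(t_0,t_j)$ is $(0,1)$ or $(1,1\circ1)$, and $j\notin N$.

If $N=\emptyset$ and $t_0=0$, the face on $y_i,z$ for $i\in M$ depends only on $y_i$, contrary to (S). Hence $N=\emptyset$ forces $t_0=1$ and $t_i=1\circ1$ for all $i$. This proves (1).

For (2), we have $P(t,0)=t$, while $\psi(t)=P(t,1)$ is not the identity. Also $t_0=\psi(0)$, and $t_i=\psi(1)$ for all $i\in M$. The only such $\psi$ with $\psi(1)=\psi(0)\circ1$ is $t\mapsto t\circ1$.

For (3), take $y_j$ below a third input of $P$. The cube is symmetric, and it equals $y_i\circ y_j$ when $z=0$. If it were not prime, it would be $y_i\circ y_j\circ z$, giving $i\notin N$. □

## 4 Learning Read-Once Formulas over the Fan-in $k$ Basis

In this section the learner knows $g$ exactly, in normal form. We show how to perform a step and find the normal form of $F$ with $O(n^{k-1})$ queries. If $U$ is empty, one query suffices, so assume it is not.

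### 4.1 Finding the gate of a new variable

For every nonempty $W\subseteq U$ with $|W|\le k-1$, choose a projection of $g$ on $W$ that depends on all of $W$, if one exists. This requires no queries. At each gate with a variable of $W$ below it, we must fix the inputs that avoid $W$ so that the gate depends on all remaining inputs. These choices are independent, and can be made in time $2^{O(k)}n$.

Let $F_W$ be the same projection with $z$ also free. Its truth table costs $2^{|W|}$ queries.

Suppose $F$ depends on $z$, and consider the parent of $z$ in the normal form of $F$. If it is OR or XOR, group its other inputs into one subformula. We obtain
$$F=H\bigl(P(z,h_1,\dots,h_c),\ \text{other variables}\bigr),$$
where either $c=1$, or $2\le c\le k-1$ and $P$ is prime. Let $M_i$ be the set of variables of $h_i$. A *transversal* consists of one variable from each $M_i$.

Call $W$ *good* if $F_W$ is defined and prime, and the lca of $W$ in the normal form of $g$ is not a prime gate with more than $|W|$ inputs.

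**Lemma 4** *Suppose $F$ depends on $z$.*

1. *For every transversal $W$, the function $F_W$ is defined and equals $P$ up to negations.*
2. *If $c=1$, no set is good. If $c\ge2$, the good sets of largest size are the transversals.*
3. *Let $c\ge2$ and let $W=\{w_1,\dots,w_c\}$ with $w_i\in M_i$. A variable $y\in U\setminus W$ is in $M_i$ exactly when $F_{W-w_i+y}$ is defined and prime.*

**Proof:** Since $g$ depends on all of $U$, the function $P(0,\cdot)$ depends on all its inputs. So $F_W$ is defined for a transversal. The chosen projection must reduce each $h_i$ to a literal and $H$ to a literal of its first argument. This gives (1).

The normal form of $g$ arises from that of $F$ by setting $z=0$ in the parent of $z$, decomposing that gate, and merging. If the lca of a transversal is prime, it therefore has at most $c$ inputs. So transversals are good when $c\ge2$.

Conversely, let $W$ be good. The variables of $W+z$ lie below distinct inputs of a prime gate $Q$ of $F$. If $Q\ne P$, then $Q$ survives in $g$ with all its inputs. It has more than $|W|$ inputs and is the lca of $W$, a contradiction. Hence $Q=P$, so $c\ge2$ and $W$ is contained in a transversal. This gives (2).

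In (3), one direction follows from (1). For the other, primality puts $W-w_i+y+z$ below distinct inputs of one gate. That gate is $\mathrm{lca}(z,w_j)=P$ for any $j\ne i$. The only input left for $y$ is $h_i$. □

### 4.2 The algorithm and theorem

**Lemma 5** *A step, including the computation of the normal form of $F$, takes*
$$\sum_{c=1}^{k-1}2^c\binom nc+O(n)$$
*queries. Its running time is at most $2^{O(k)}n$ times this bound.*

**Proof:** Compute all the tables $F_W$. By Lemma 4(1), $F$ depends on $z$ exactly when one of them does. Assume this is the case.

Suppose there is a good set. Lemma 4 then gives a transversal $W$ and the sets $M_i$. Up to negations, $H$ and the $h_i$ are projections of the known function $g$. Choose the negations so that, under the assignment defining $F_W$, each $h_i$ reduces to $w_i$ and $H$ reduces to its first argument. Then $P=F_W$, and we have a formula for $F$.

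Otherwise $c=1$, and $M_1$ is a module of $g$. For each OR or XOR gate $v$ of $g$, take a projection that leaves one variable free below each input and computes $v$. Free $z$ as well, and compute the set $N$ at an anchor. If $N$ contains at least two inputs but not all, group them under a new gate of the same type as $v$. These regroupings preserve $g$ and cost $O(n)$ queries in total.

We claim that $F$ is obtained from the regrouped formula by placing a binary gate with input $z$ on one wire. This is clear if $M_1$ was already a cluster. Otherwise, by Lemma 1, it corresponds to a set $J$ of inputs of some OR or XOR gate $v$. By Lemma 3(2), either $N=J$, in which case we created the required wire, or $P$ is the same operation as $v$, in which case it can be moved to the output of $v$.

There are thus $O(n)$ candidates for $F$, and we apply elimination. Any two candidates share a tree once $z=1$. To find a point where they differ, compute from the leaves upward the attainable pairs of values of each wire. With OR and XOR expanded into binary gates, this takes time $2^{O(k)}n$. □

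**Theorem 6** *For $2\le k\le n$, a deterministic algorithm identifies $\mathrm{ROF}(B_k)$ with $2^{O(k)}(n/k)^k$ membership queries and at most $n$ equivalence queries, in time $2^{O(k)}n(n/k)^k$. For fixed $k$, it uses $O(n^k)$ membership queries and $O(n^{k+1})$ time.*

**Proof:** While $|U|<n$, submit $g$. Stop if it is accepted, and otherwise apply Lemma 2 to the counterexample. Every counterexample enlarges $U$, and $g=f$ when $|U|=n$. There are at most $4n$ steps altogether. The bounds follow from Lemma 5 and $\sum_{c<k}\binom nc\le(en/(k-1))^{k-1}$. □

Chistikov and Voronenko study a related model, in which a *subcube identity query* asks whether a projection is constant. They asked whether their $O(n^{k+2})$ bound in that model is tight [CV10]. An equivalence query over $B_k$ can be simulated with $O(n^k)$ membership and subcube identity queries, by [CV10, Lemma 2] and [C12]. Theorem 6 therefore lowers their bound to $O(n^{k+1})$.

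## 5 Learning Read-Once Formulas over the Symmetric Basis

Throughout this section all gates are symmetric, and $T$ is the tree of a fixed formula for the target. We first show how to expose a single gate. We then describe the learner's data structure, how a step updates it, and how it is repaired when its hypothesis is wrong.

### 5.1 Exposing a prime gate

The next two lemmas concern a formula on $m$ variables.

**Lemma 7** *Given an affine face and a unate face on the same variables $x,x'$, we can find a prime cube on $x,x'$ and a third variable with $O(m)$ queries.*

**Proof:** Start at the affine face. Visit each variable $y$ on which the two faces' assignments differ, and inspect the cube on $x,x',y$. Stop if it is prime. Otherwise flip $y$, provided the face on $x,x'$ stays affine.

Let $G=\mathrm{lca}(x,x')$, and suppose $y$ is below a third input of $G$. Either the cube ignores $y$, or by (S) it is symmetric. A symmetric cube with an affine face is prime or a parity function. So unless we stop, $y$ is flipped.

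If we never stop, all other inputs of $G$ end with the values they have in the unate face, and our face is still affine. This is impossible, since those values determine the type of a face that depends on both $x$ and $x'$. □

The four variable test in the next proof is that of [BHH95, Lemma 35].

**Lemma 8** *Suppose we have a prime cube whose lca $G$ has $d$ inputs. Suppose we also have an assignment $o$ at which every variable below $G$ toggles an input of $G$. Then $O(md)$ queries determine the clusters of the inputs of $G$, and the function of $G$ up to negations.*

**Proof:** Let the cube have variables $x_1,x_2,x_3$. Say that $y$ is *seen* if the projection that also frees $y$ depends on $y$. The tree of this projection is then the tree of its normal form. Its truth table therefore shows whether $y$ is outside the cluster of $G$, shares an input with a particular $x_i$, or is below a fourth input. In the last case the projection is symmetric, and a suitable value of $x_3$ gives a prime cube on $x_1,x_2,y$.

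To *clean* a cube, visit the other variables once, and reset to its value in $o$ each variable that is not seen at its turn. This does not change the function of the cube.

Clean the given cube, and then inspect every variable again. Consider any fourth input of $G$. Either a variable below it was seen during cleaning, or all those variables were reset, and by (S) they are seen now. So for every input of $G$ we obtain a prime cube with lca $G$ and a variable $x$ below that input.

To list the cluster of this input, clean its cube. Then reset all variables that were seen to share the input with $x$. The fixed variables of the cluster now agree with $o$. Hence the cube is still prime and all these variables are seen, so one more pass lists them. We do this once for each input, skipping any $x$ already listed. The cost is $O(md)$.

We can now set the inputs of $G$ and observe its output. A prime symmetric cube has a unate face, say on inputs $i,j$, whose literals are equal at its corner. For another input $l$, flipping $i$ and $l$ at this corner preserves the output exactly when their literals differ. This determines all relative signs. One query for each level then determines $G$. □

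### 5.2 Partial skeletons

We need a description of all $\vee$-anchors of a formula. It extends [BHH95, Lemmas 25, 26, and 30].

Call a gate *firm* at an assignment if flipping any one or two of its inputs changes its output. An assignment is a $\vee$-anchor exactly when all gates are firm. The literals of a firm gate are all equal, since exchanging two unequal literals has no effect. Thus, in the coordinates of a $\vee$-anchor, every gate is symmetric in its unnegated inputs and has $\alpha_0=0$ and $\alpha_1=\alpha_2=1$.

**Lemma 9** *Use the coordinates of a $\vee$-anchor. There are pairwise disjoint clusters, called blocks, whose unions are exactly the $\vee$-anchors with output $0$. Setting the variables of a block to $1$ sets every wire strictly inside it to $1$, and leaves its output $0$. If some $\vee$-anchor has output $1$, it sets every wire to $1$, and there are no blocks.*

**Proof:** At any anchor, each gate has all inputs $0$ or all inputs $1$. Hence every wire below a wire of value $1$ also has value $1$.

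Define a block to be the cluster of a gate that has all inputs $1$ and output $0$ at some anchor. Such a gate has output $0$ at every anchor. So blocks cannot be nested, and they cannot coexist with an anchor of output $1$.

At an anchor of output $0$, the path upward from a variable of value $1$ reaches a first wire of value $0$. Its cluster is a block. Conversely, at a union of blocks every gate has the inputs that it has at some anchor, so it is firm. □

The learner keeps a justifying assignment for each variable of $U$. It also keeps a tree $S$ obtained from $T[U]$ by contracting edges between gates. The gates contracted into a node $v$ form its *fragment*. They compute a *local function* $g_v$ of the wires entering $v$.

As in [BHH95, Lemma 5], the justifying assignments let us set any wire of $S$ to either value, and evaluate it with one query, up to a fixed negation. So a query to $g_v$ costs one query to $f$.

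Every internal node is of one of two kinds.

- A *solid* node has a single prime gate as its fragment, and its function is known.
- An *open* node has a type $\circ$ and a nonempty list of $\circ$-anchors of $g_v$. The first is its *primary* anchor and supplies its coordinates. A node of type $\oplus$ lists only one anchor.

We call $S$ a *partial skeleton* if it also satisfies the following condition.

> **(G)** If a wire joins two open nodes of the same type, that type is $\vee$. Moreover, some listed anchor of the lower node and some listed anchor of the upper node give the wire different values.

Condition (G) will let us tell on which side of the wire a new variable belongs.

The *test anchors* of an open node are its primary anchor and the union of its listed anchors. By Lemma 9 this union is an anchor. At every listed anchor, each gate has the inputs it has at one of the test anchors. Each wire takes the same set of values on the test anchors as on the listed anchors.

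Two operations refine $S$. To *split* an open node at a cluster of its fragment, replace it by an upper and a lower node of the same type, and restrict its anchors to both. The restrictions are anchors, because at an anchor each variable of the cluster toggles the new wire and that wire is sensitive. Splitting at an existing wire of $S$ does nothing. A split preserves (G) on all old wires.

To *extract* the gate of a prime cube, apply Lemma 8 with the primary anchor as $o$. Then split at the output and inputs of the gate, and declare it solid. Every new wire meets a solid node, so (G) holds on it.

Finally we define the hypothesis. A solid node uses its known function, and a node of type $\oplus$ uses parity in its coordinates. At a node of type $\vee$, consider the inputs that belong to at least one listed anchor of output $0$. Partition them into *regions* according to which of those anchors contain them. The local hypothesis is the OR of the remaining inputs and of one not-all-equal gate for each region.

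The zeros of this hypothesis are the unions of regions. By Lemma 9 each region is a union of blocks, so they are also zeros of $g_v$. Composing the local hypotheses gives a formula in $\mathrm{ROF}(\mathrm{SYM})$.

### 5.3 Performing a step

If $U$ is empty, a step takes one query. Otherwise inspect, for each $x\in U$, the face on $x,z$ at the justifying assignment of $x$. Suppose $F$ depends on $z$, and let $P$ be the parent of $z$ in $T[U+z]$. By (S), the face depends on $z$ whenever $x$ is below $P$. So $O(n)$ queries decide whether $z$ joins $U$, and give a justifying assignment if it does. It remains to insert $z$ into $S$.

For each internal node $v$, choose a projection of $g$ that leaves one variable free below each child and computes $g_v$. For an open child $u$, arrange that the free variable toggles one input of $u$ while its other inputs are set as in a test anchor. If (G) applies to the wire from $u$ to $v$, use a test anchor of $u$ that witnesses (G). Freeing $z$ as well gives the *view* $\varphi_v$.

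If the view depends on $z$, its tree is the fragment of $v$ with $z$ attached. There are three possibilities.

- If $P$ is a gate of the fragment, or lies on an input, internal, or output wire of it, then $z$ is attached there. In this case the view does depend on $z$, by (S).
- If $P$ lies lower, then $z$ appears, if at all, through a binary gate on the corresponding input wire.
- In all other cases $z$ appears, if at all, through a binary gate on the output wire.

For a solid node with $m$ inputs there are $O(m)$ possible views. Indeed, $z$ is irrelevant, enters through a binary gate on one of $m+1$ wires, or is a new input specified by a sign and one new value $\alpha_\ell$. Elimination finds the view, and by Lemma 1 the view determines where $z$ is attached. Two candidates are easy to compare, since they depend only on $z$, at most two distinguished inputs, and the level of the others.

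For an open node, compute the set $N$ of Lemma 3 at each test anchor. The node *accepts* $z$ if its view depends on $z$ and these sets are all empty. Figure 1 completes the step.

> **Insert($z$)**
>
> 1. If $z$ is a new input in the view of a solid node, update that node and return.
> 2. For each open node and each test anchor with $N\ne\emptyset$, pick one $i\in N$. Inspect the cubes on $y_i,y_j,z$ at that anchor, for all $j$. If one is prime, extract its gate, working in the view, and return.
> 3. Mark each open node for which some test anchor gives a nonempty proper subset $N$ of its inputs. Mark each solid node whose view has $z$ on an input wire $i$, and put $N=\{i\}$ for it.
> 4. If no node is marked, let $e$ be the output wire of $S$. Otherwise take the lowest marked node, split it at its set $N$ if $|N|>1$, and let $e$ be the wire corresponding to $N$.
> 5. If the node below $e$ is open and accepts $z$, make $z$ its child and extend its anchors by $z=0$. Otherwise place on $e$ a new open node with inputs $e$ and $z$. Read its type and an anchor from a face on $z$ and a sensitive variable below $e$.
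>
> Figure 1: Subroutine *Insert*

**Lemma 10** *Insert produces a partial skeleton for $F$. Apart from extraction and splitting, it uses $O(n)$ queries.*

**Proof:** A node with $m$ inputs costs $O(m)$ queries, which gives the bound. Lemma 3(2) has the following consequence.

> **(∗)** A binary gate with input $z$, placed on a wire of an open node, gives $N\ne\emptyset$ at some test anchor exactly when the gate and the node satisfy (G). Here a unate gate has its corner as its anchor.

Let $u$ be the node whose fragment contains $P$, or has $P$ on an internal or input wire. There is no such node only if $P$ is a new binary root. In that case nothing is marked, and $e$ is the wire on which $P$ lies.

Otherwise, only $u$ and its ancestors can be marked. Only $u$ can cause a return in line 1 or 2. For line 2, this is because $i\in N\subseteq M$, so a prime cube requires the parent of $z$ in the view to have at least three inputs.

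Suppose first that $u$ is solid or does not accept $z$. If $P$ is not binary, line 1 or line 2 handles it, by Lemma 3(3). If $P$ is binary, then $u$ is marked with $N=M$. So $e$ is the wire on which $P$ lies.

Suppose instead that $u$ accepts $z$. Then $u$ is unmarked, and if it is the root, $e$ is its output. Otherwise let $w$ be its parent. In the view of $w$, the input from $u$ is replaced by $y\circ z$, where $\circ$ is the type of $u$ and the coordinates are those of the chosen anchor of $u$. A solid $w$ is therefore marked at this input. An open $w$ is marked there by (G) and (∗). Again $e$ is the output of $u$, and line 5 adds $z$ to $u$.

In all cases the new tree is a contraction of $T[U+z]$.

When an open node receives $z$, its test anchors remain anchors by Lemma 3(1). So do its other listed anchors, since at each of them every gate has the inputs it has at a test anchor. The old wires keep their values, so (G) persists.

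When line 5 creates a node, the node above it, if any, was marked. The node below it is a leaf, is solid, or does not accept $z$. By (∗), condition (G) holds on both sides. □

### 5.4 Repairing a local hypothesis

The next three lemmas concern an open node of type $\vee$ with $m$ inputs. We treat these inputs as the variables of $g_v$ and use primary coordinates. A *zero* is a set $b$ with $g_v(b)=0$. A nonempty zero has at least three members. It is *tight* if all its members are sensitive at $b$.

**Lemma 11** *Given a nonempty zero $b$, we can find an affine face or a nonempty tight zero contained in $b$, using $O(m)$ queries.*

**Proof:** We use $O(|b|)$ queries either to finish or to find a nonempty zero inside $b$ of size at most $(|b|+1)/2\le2|b|/3$. Iterating proves the lemma.

Visit the members of $b$ once, deleting each one whose deletion leaves a zero. The set cannot become empty, since singletons are not zeros. If the result is tight, we are done.

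Otherwise some member $x$ was sensitive at its turn and is not sensitive now. Review the later deletions to find one, say of $u$, that made $x$ insensitive. Let $q+x$ be the set just before that deletion. Then
$$g_v(q)=1,\qquad g_v(q+x)=g_v(q-u)=g_v(q+x-u)=0.$$

Now visit each $y\in q$, beginning with $u$, and inspect the face on $x,y$ at the current $q$. If it ignores $y$, delete $y$ from $q$. If it is affine, stop. Otherwise *color* $y$ by the value of $x$ at the corner. The variable $u$ gets color $0$.

Consider the gates on the path from $x$ to the output, and call their other inputs *side inputs*. By (S), the face depends on $y$ exactly when $y$ toggles a side input. So the deletions change no side input, and every side input of value $1$ retains a colored variable.

At the corner for a colored $y$, the variable $y$ has its current value, and the path input of the lca gate equals the side input. The color therefore depends only on the gate and on the value of the side input.

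Since $g_v(q)=1$, some side input has value $1$. Below the lowest gate that has one, the path simply copies $x$. So color $1$ occurs as well.

Let $q'$ be the smaller color class, which is nonempty. At $q'$, each gate on the path either keeps all its side inputs of value $1$ or has none. In both cases it responds to its path input. Hence $x$ is sensitive at $q'$, and one of $q'$ and $q'+x$ is the required zero. □

Fix a nonempty tight zero $b$. Call a gate *dull* if it has a member of $b$ below it and does not respond to a flip of one of its inputs.

Every wire with a member of $b$ below it is sensitive. It follows that the inputs of value $1$ of a dull gate are sensitive. By symmetry, all its inputs of value $0$ are insensitive. So its level $\ell$ satisfies
$$\ell\ge1,\qquad \alpha_{\ell-1}\ne\alpha_\ell=\alpha_{\ell+1}.$$
A gate that is not dull responds to each of its inputs.

Call a node *thin* if its fragment is a chain of dull gates of level $1$, joined through their inputs of value $1$, together with the subformulas at their other inputs.

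**Lemma 12** *Suppose some variable is insensitive at $b$. We can refine $v$, by at least one extraction or proper split, so that the following hold.*

1. *Every resulting open node is thin, or has all inputs sensitive for its local function at $b$.*
2. *Every new wire between open nodes has value $1$ at $b$ and joins a thin node to one that is not thin.*

*Apart from extraction and splitting, this takes $O(m)$ queries, plus $O(1)$ for each pair of a sensitive and an insensitive variable. At most $m$ such pairs remain inputs of a common open node.*

**Proof:** For an insensitive $y$, let $G(y)$ be the lowest gate above $y$ with a member of $b$ below it. The variable $y$ toggles an input of $G(y)$, so $G(y)$ is dull. Every dull gate arises in this way.

Let $X(y)$ be the set of sensitive variables below $G(y)$. For a sensitive $x$, the face on $x,y$ at $b$ depends on $y$ exactly when $x\in X(y)$, by (S). So we can compute all the sets $X(y)$.

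Fix one such set $X$. Let $L$ be its lca, which is a leaf if $|X|=1$. Let $H$ be the highest gate $G(y)$ with $X(y)=X$. Each gate strictly above $L$, up to and including $H$, has just one input with sensitive variables below it. Such a gate is dull of level $1$. If $L$ is itself a dull gate, its level is at least $2$. The cluster of $H$ is
$$X\cup\{y:\ X(y)\subseteq X\}.$$
The cluster of $L$ is obtained by removing those $y$ with $X(y)=X$ and $G(y)\ne L$.

To recognize these variables, fix $x_0\in X$. For $X(y)=X$, we claim that $G(y)=L$ exactly when some cube on $x_0,x,y$ at $b$, with $x\in X$, is prime. A prime cube gives $G(y)=\mathrm{lca}(x_0,y)=\mathrm{lca}(x_0,x)$, which forces $G(y)=L$. Conversely, if $G(y)=L$, choose $x$ below a different input of $L$ from $x_0$. The cube is symmetric with values $\alpha_{\ell-2},\alpha_{\ell-1},\alpha_\ell,\alpha_{\ell+1}$, up to negation. It is prime because $\alpha_{\ell-1}\ne\alpha_\ell=\alpha_{\ell+1}$.

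For every $X$, split at the clusters of $H$ and $L$, and extract $L$ if it is dull. Every dull gate is now solid or in a thin node. This proves (1).

A new wire between open nodes is an end of a nonempty chain, so it has value $1$. Two thin nodes cannot meet, since the top gate of a chain has one input with sensitive variables below it, while a gate $L$ has at least two. This proves (2). The refinement is proper, because a chain has output $1$ and so cannot end at the output of $g_v$.

Finally, suppose a sensitive $x$ and an insensitive $y$ remain inputs of the same open node. That node contains $G(y)$, so it is thin, and $x$ is its only input of value $1$. There is at most one such $x$ for each $y$. □

Call a pair of inputs *new at $b$* if no listed anchor agrees with $b$ on both.

**Lemma 13** *Let $b$ be any assignment at which all variables of $g_v$ are sensitive. If no new pair has an affine face at $b$, then $b$ is a $\vee$-anchor.*

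**Proof:** Otherwise let $G$ be a lowest gate that is not firm at $b$. Choose two of its inputs, with different values if possible. Flipping both preserves the output of $G$. This is clear if they differ. If all inputs are equal, it holds because all pairs behave alike and $G$ is not firm. So variables $x,y$ below these two inputs have an affine face at $b$.

By assumption, some listed anchor $a$ agrees with $b$ on $x$ and $y$. Every gate below $G$ has equal inputs at $a$, and also at $b$. Following the paths upward from $x$ and $y$, we see that $a$ and $b$ agree on the two chosen inputs.

These two inputs are equal at $a$. By their choice, all inputs of $G$ are then equal at $b$, with the same value as at $a$. Thus $G$ is firm at $b$, a contradiction. □

Figure 2 handles an assignment $b$ on which the local hypothesis of $v$ is wrong. Such a node is necessarily open. In line 4, $b$ also denotes the values it induces on the inputs of each piece.

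> **Repair($v,b$)**
>
> 1. If $v$ has type $\oplus$, find a unate face. Apply Lemma 7 to it and the face at the primary anchor, extract, and return.
> 2. Delete from $b$ every region contained in it, and apply Lemma 11. If an affine face is found, apply Lemma 7, extract, and return. Otherwise let $b$ be the tight zero found.
> 3. If some variable is insensitive at $b$, refine $v$ by Lemma 12.
> 4. For each resulting open node that is not thin, inspect the faces of its new pairs at $b$. If none is affine, add $b$ to its list. Otherwise apply Lemma 7, extract, and treat the open pieces in the same way, reusing faces already inspected.
>
> Figure 2: Subroutine *Repair*

The *rank* of a node of type $\vee$ is the dimension over $\mathrm{GF}(2)$ of the span of its listed anchors, in primary coordinates. Define
$$\Phi=\#\{\text{internal nodes}\}+2\,\#\{\text{solid nodes}\}+\text{sum of the ranks}.$$
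There are fewer than $n$ internal nodes, fewer than $n/2$ solid nodes, and fewer than $2n$ wires. Hence $\Phi\le4n$.

**Lemma 14** *Repair produces a partial skeleton and increases $\Phi$. A step never decreases $\Phi$.*

**Proof:** In line 1, add the members of $b$ one at a time to the empty set. Since $g_v(b)$ differs from parity, some $x$ is insensitive when it is added. It is sensitive at the empty set, so an earlier addition, say of $x'$, made it insensitive. The face on $x,x'$ there is unate. Finding it takes $O(m)$ queries.

In line 2, $b$ is initially a zero that is not a union of regions. By Lemma 9, the deletions leave a nonempty zero. The resulting tight zero contains no region. In line 4, only anchors are added to lists, by Lemma 13.

Condition (G) needs checking only on the wires of Lemma 12(2). The primary anchor of the thin node gives such a wire the value $0$. After line 4, the node on the other side is solid or lists $b$, which gives it the value $1$.

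A split does not decrease the sum of the ranks. Indeed, the old span embeds in the product of its projections on the inputs inside and outside the cluster. A node consisting of one gate has rank at most $1$. So every proper split and every extraction increases $\Phi$, and no step decreases it.

If *Repair* neither splits nor extracts, it adds the tight zero $b$ to the list of $v$. By Lemma 9, all anchors of $v$ then have output $0$. So the old span consists of unions of regions. Since $b$ is nonempty and contains no region, the rank increases. □

### 5.5 The main theorem

**Theorem 15** *A deterministic algorithm identifies $\mathrm{ROF}(\mathrm{SYM})$ with $O(n^2)$ membership queries and at most $5n+1$ equivalence queries, in time $O(n^4)$.*

**Proof:** Repeatedly submit the hypothesis of the partial skeleton. Given a counterexample $c$, query $g(c)$. If $f(c)\ne g(c)$, apply Lemma 2. This happens at most $n$ times and causes at most $4n$ steps.

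Otherwise the hypothesis differs from $g$ at $c$. Evaluate all wires of $S$ at $c$. Some local hypothesis is wrong on the true values of its inputs, and we call *Repair* there. By Lemma 14 this happens at most $4n$ times. This gives the bound on equivalence queries. It also shows that every list has length $O(n)$.

We now count membership queries. The costs of $O(n)$ for each step, counterexample, and use of Lemma 7 total $O(n^2)$. Each split evaluates one new wire at $O(n)$ anchors, and there are fewer than $n$ splits. Each gate of $T$ is extracted at most once, at a cost of $O(n)$ times its fan-in. The fan-ins sum to less than $2n$, so extractions also total $O(n^2)$.

What remains is the work on pairs in lines 3 and 4 of *Repair*. Only $O(n)$ wires of $S$ are ever created. When a node is placed on a wire, we identify the old wire with the upper part. Nodes are never merged, and solid nodes stay solid. So two wires that cease to be inputs of a common open node never become so again.

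In line 3, all but $n$ of the inspected pairs cease to be inputs of a common open node, by Lemma 12. The total over all calls is therefore $O(n^2)$.

In line 4, a pair is inspected at most once per call. Afterward, either it no longer enters a common open node, or its two values occur in a listed anchor. Each pair is thus inspected at most four times, and the total is again $O(n^2)$.

Finally, there are $O(n)$ steps, counterexamples, and extractions. Each needs $O(n^3)$ time for comparing the sets $X(y)$, checking pairs against lists, and the other bookkeeping. □

## 6 Negative Results

Our lower bounds use a teacher that answers according to a function outside the class for as long as it can. This idea underlies the certificate method of [H95, HPRW96]. The targets for $B_k$ are conjunctions of all-equal gates, which appear in [BHH95, Section 6] as an obstacle to learning without equivalence queries. We count entire interactions, and so obtain the cost of finding all the hidden gates.

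**Theorem 16** *Suppose a learner, possibly randomized, makes at most $q$ membership and equivalence queries in total and identifies every target with probability at least $1/2$.*

1. *For $\mathrm{ROF}(B_k)$, with $2\le k\le n$ and $m=\lfloor n/k\rfloor$, we have $q\ge m^k/(e\sqrt k)-m$.*
2. *For $\mathrm{ROF}(\mathrm{SYM})$, with $n\ge4$ and $m=\lfloor n/4\rfloor$, we have $q\ge m^2/(e\sqrt2)-m$.*

**Proof:** We use $km$ disjoint *cells*. In case 1, a cell is one variable, and its value is that bit. In case 2, put $k=2$. There a cell is a pair of variables, and its value is their integer sum.

For a partition $Q$ of the cells, let $f_Q$ be $1$ exactly when the values are equal within every part. The targets are the functions $f_\Pi$, where $\Pi$ has $m$ parts of size $k$. They are distinct, and there are $(km)!/(k!^m\,m!)$ of them. They belong to the class. In case 2 this is because $x+x'=y+y'$ says that exactly two of $x,x',\neg y,\neg y'$ are true.

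We first show that $f_Q$ is outside the class whenever $Q$ is strictly coarser than some $\Pi$. Such a $Q$ has a part with $r\ge2k$ cells, and both classes are closed under projection.

In case 1, $f_Q$ projects to the all-equal function of $r$ variables. This function is prime and needs a gate of fan-in $r>k$.

In case 2, $f_Q$ projects to the predicate
$$x+x'=y_2=\cdots=y_r.$$
Its face on $x,x'$ is affine when all $y_j=1$, and unate when all $y_j=0$. If it were in $\mathrm{ROF}(\mathrm{SYM})$, Lemma 7 would give a prime cube on some $x,x',y_j$. But each such cube is constant, or is the conjunction of a function of $x,x'$ with a literal.

Now fix a target $f_\Pi$. The teacher keeps a partition $Q$, equal to or coarser than $\Pi$, which starts with one part. Thus $f_Q\le f_\Pi$. To *check* an assignment $a$, it records $0$ if $f_\Pi(a)=f_Q(a)$. Otherwise it records $1$ and refines $Q$ according to the cell values at $a$. In this second case $f_\Pi(a)=1$ and $f_Q(a)=0$. So the refinement is proper and splits no part of $\Pi$. At most $m-1$ ones are ever recorded.

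A membership query is answered by one check. For an equivalence query $h$, suppose first that $h\equiv f_Q$. Then $f_Q$ is in the class, so $Q=\Pi$ and the answer is "yes". Otherwise the teacher checks the first assignment where $h$ and $f_Q$ differ. If it records $0$, this assignment is a valid counterexample. If it records $1$, it starts again with the refined $Q$. Each query therefore contributes at most one zero.

Fix the learner's random choices so that it succeeds on at least half of the targets. The recorded bits then determine the interaction, including when it ends and what the learner outputs. The possible records form a prefix-free set. Padding each to exactly $q$ zeros and $m$ ones shows that there are at most $\binom{q+m}{m}$ of them. Hence
$$\frac{(q+m)^m}{m!}\ \ge\ \binom{q+m}{m}\ \ge\ \frac{(km)!}{2\,k!^m\,m!}.$$
Using $(km)!\ge e\,(km/e)^{km}$ and $k!\le e\sqrt k\,(k/e)^k$, we obtain
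$$q+m\ \ge\ \frac{(km/e)^k}{k!}\ \ge\ \frac{m^k}{e\sqrt k}.\qquad\square$$

**Corollary 17** *The deterministic and randomized query complexities of $\mathrm{ROF}(B_k)$ are $\Theta(n^k)$ for every fixed $k\ge2$. Those of $\mathrm{ROF}(\mathrm{SYM})$ are $\Theta(n^2)$. For all $k\ge2$ and $n\ge8k$, the query complexity of $\mathrm{ROF}(B_k)$ is within a factor $2^{O(k)}$ of $(n/k)^k$. In particular, no algorithm identifies $\mathrm{ROF}(B_k)$ with $\mathrm{poly}(n,2^k)$ queries.*

**Proof:** Combine Theorems 6, 15, and 16. For $m\ge8$, the lower bound is at least $m^k/(2e\sqrt k)$. □

## 7 Conclusions

We have determined, up to constant factors, the number of queries needed for each of the two bases of [BHH95], and attained these numbers in polynomial time. We have not determined the complexity for their union, which is also learnable in polynomial time [BHH95]. Our $\Omega(n^k)$ argument does not apply to it, since large all-equal gates become legal hypotheses.

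The lower bounds rely on hypotheses being in the class. With arbitrary hypotheses and unlimited time, the halving algorithm [A88] needs only $O(n\log n)$ queries for SYM or for a fixed $B_k$. It remains open how closely a polynomial time learner can approach that bound.

## References

[A88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[AHK93] D. Angluin, L. Hellerstein, and M. Karpinski. Learning read-once formulas with queries. *Journal of the ACM*, 40(1):185–210, 1993.

[As59] R. L. Ashenhurst. The decomposition of switching functions. *Annals of the Computation Laboratory of Harvard University*, 29:74–116, 1959.

[B02] J. C. Bioch. Modular decomposition of Boolean functions. ERIM Report ERS-2002-37-LIS, Erasmus University Rotterdam, 2002.

[BHH95] N. H. Bshouty, T. R. Hancock, and L. Hellerstein. Learning Boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences*, 50(3):521–542, 1995.

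[BHHK94] N. H. Bshouty, T. R. Hancock, L. Hellerstein, and M. Karpinski. An algorithm to learn read-once threshold formulas, and transformations between learning models. *Computational Complexity*, 4:37–61, 1994.

[C12] D. V. Chistikov. Checking tests for read-once functions over arbitrary bases. In *Computer Science – Theory and Applications*, Springer, 2012. arXiv:1203.0631.

[CFV14] D. Chistikov, V. Fedorova, and A. Voronenko. Certificates of non-membership for classes of read-once functions. *Fundamenta Informaticae*, 2014. doi:10.3233/FI-2014-1032.

[CV10] D. V. Chistikov and A. A. Voronenko. Learning read-once functions using subcube identity queries. arXiv:1007.1073, 2010.

[H95] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT 95*, pages 108–117, 1995.

[HPRW96] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

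[K58] A. V. Kuznetsov. On read-once switching circuits and read-once compositions of functions in the algebra of logic (in Russian). *Trudy Matematicheskogo Instituta Steklova*, 51:186–225, 1958.

[V07] A. A. Voronenko. Recognizing the nonrepeating property in an arbitrary basis. *Computational Mathematics and Modeling*, 18(1):55–65, 2007.
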